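# The Price of Misspecification in Differentially Private Non-convex Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Wang, Xiang, Ying and Wang showed that a well-specified Generalized Linear Model (GLM) can be learned privately with excess risk $\tilde O(n^{-1/2}+(n\epsilon)^{-2/3})$ in any dimension, and asked what happens under misspecification. We answer this link by link. If the regression function is within distance $M$ of the model, the minimax excess risk in high dimension is, up to logarithmic factors,
$$\frac1{\sqrt n}+\frac1{(n\epsilon)^{2/3}}+M\,\omega\Big(\frac1{\sqrt{Mn\epsilon}}\Big),$$
where $\omega$ is the second modulus of smoothness of the link. The link may be any non-constant Lipschitz function that is smooth near the two ends of its input range.

We first prove the lower bound, for all approximately private learners with arbitrary outputs, and match it under pure privacy. For links of Hölder smoothness $p\in[1,2]$, the agnostic privacy exponent is $\min\{p/2,2/3\}$, with a phase transition at $p=4/3$. We then show that returning a single neuron can be polynomially suboptimal. Finally, we extend the rate to networks of fixed depth and arbitrary width.

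## I. Introduction

Differential privacy (DP) [1] limits what a trained model reveals about any one record. Its statistical cost usually grows with the dimension. GLMs are an important exception, and for convex losses their optimal dimension-free rates are known [3].

Shen et al. [2] carried such rates to non-convex models. For squared loss and a monotone Lipschitz link $\sigma$, they obtain $\tilde O(n^{-1/2}+(n\epsilon)^{-2/3})$, provided that $\mathbb E[y|x]=\sigma(\langle w^*,x\rangle)$ exactly. Their work leaves two questions. First, once a perturbation of size $M$ is allowed, their privacy term becomes $(n\epsilon)^{-1/2}$ (their Theorem 7 and Remark 2), and it is unclear whether this loss is real. Second, they ask how GLMs behave in the misspecified model. There they treat only ReLU, with distributional assumptions, a dependence on the dimension, and a constant approximation factor. We settle the statistical side of both questions. Our contributions are the following.

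1. For every Lipschitz link we prove a lower bound in terms of its second differences (Theorem 1). It holds for all $(\epsilon,\delta)$-DP learners with $\delta\le n^{-2}$, whatever their output or running time.

2. We give an $\epsilon$-DP learner that matches it (Theorem 2). Hence the rate of [2] survives arbitrary misspecification precisely when the link has smoothness $4/3$. We also give links for which the output format of [2] cannot attain the optimal rate (Theorem 3).

3. We extend the upper bound to norm-bounded networks of fixed depth, with no dependence on width or dimension (Theorem 4).

Our learner takes exponential time, whereas the GLM algorithms of [2] are efficient. Proofs appear in the appendices.

## II. Related Work

**DP-GLM.** Dimension-free bounds for convex losses were developed in [4], [5]. Arora et al. [3] showed that the optimal privacy term is $(n\epsilon)^{-2/3}$ for smooth convex losses and $(n\epsilon)^{-1/2}$ for Lipschitz convex losses. Remark 1 of [2] points out that the latter lower bound uses the absolute loss and does not apply to squared loss. Ding et al. [6] obtain dimension-dependent rates for well-specified ReLU regression. Bassily, Mohri and Suresh [7] combine random projections with the exponential mechanism to get margin bounds for networks.

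**Misspecified regression.** Without privacy, Rakhlin, Sridharan and Tsybakov [8] show that misspecification can change minimax rates for sufficiently large classes, and they interpolate in the misspecification level. For our classes the non-private rate is $n^{-1/2}$ at every level, up to logarithms. The effect we find is caused by privacy.

**Techniques.** Our lower bound uses the duality between moment matching and polynomial approximation [9], [10] and Sherstov's pattern matrices [11]. It also uses hypercontractivity as in one-way communication [12], and a max-information argument in the style of [13]. Our upper bound uses random hypothesis sets [14] and unbiased random descriptions of networks, an idea of Daniely and Granot [15]. The bias correction is the antithetic estimator of multilevel Monte Carlo [16], which was applied to repeatedly nested expectations in [17].

## III. Preliminaries

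Throughout, $n\ge3$, $1/n\le\epsilon\le1$, $0\le\delta\le n^{-2}$ and $N=n\epsilon$. The dataset $D$ consists of $n$ i.i.d. records from a distribution $\mathcal P$ on $\{x\in\mathbb R^d:\|x\|_2\le1\}\times[-3,3]$. We write $L_{\mathcal P}(g)=\mathbb E(g(x)-y)^2$, $\hat L$ for its empirical version, and $f^*(x)=\mathbb E[y|x]$. Unsubscripted norms and inner products of functions are those of $L_2(\mathcal P_x)$.

**Definition 1** (DP [1]). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta$ for every event $S$ and all $D,D'$ differing in one record. It is $\epsilon$-DP if this holds with $\delta=0$.

**Definition 2** (Minimax excess risk). A distribution is *$M$-misspecified* for a class $\mathcal F$ if $\inf_{f\in\mathcal F}\|f-f^*\|\le M$. Set
$$\mathcal E(\mathcal F,M)=\inf_{\mathcal A}\sup_{\mathcal P}\Big[\mathbb EL_{\mathcal P}(\mathcal A(D))-\inf_{f\in\mathcal F}L_{\mathcal P}(f)\Big].$$
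Here $\mathcal P$ is $M$-misspecified, and $\mathcal A$ is $(\epsilon,\delta)$-DP and may output any function.

We take $M\in[0,4]$. Each class below contains a constant of absolute value at most 1. So $M=4$ places no restriction on $\mathcal P$, and we call this the *agnostic* case.

**Definition 3** (Second modulus). For $\sigma:\mathbb R\to\mathbb R$, let
$$\omega_\rho(h)=\sup_{|t|\le\rho,\ 0\le u\le h}|\sigma(t+u)-2\sigma(t)+\sigma(t-u)|,\qquad \omega=\omega_\infty .$$
If $\sigma$ is 1-Lipschitz, then for all $h,\theta>0$ [18, Ch. 2],
$$\omega(h)\le2h,\qquad \omega(\theta h)\le(1+\theta)^2\omega(h).\tag{1}$$

**Lemma 1** (Karwa and Vadhan [19]). Let $\mathcal A$ be $(\epsilon,\delta)$-DP and $\mathrm{TV}(\mathcal P,\mathcal P')\le\tau$. For every event $S$,
$$\Pr_{D\sim\mathcal P^n}[\mathcal A(D)\in S]\le e^{6N\tau}\Pr_{D\sim\mathcal P'^n}[\mathcal A(D)\in S]+4e^{6N\tau}n\tau\delta .$$
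In particular, if $N\tau\le1/60$, the two output laws are within total variation $1/4$.

**Lemma 2** (Exponential mechanism [20]). Let a score $\Phi$ on a finite set $\mathcal G$ change by at most $\Delta$ between neighboring datasets. Sampling $g$ with probability proportional to $e^{-\beta\Phi(g)}$ is $2\beta\Delta$-DP, and $\mathbb E\Phi(g)\le\min\Phi+\beta^{-1}\ln|\mathcal G|$.

The notation $\tilde O$ hides a factor $(W\ln n)^C$. Here $W\ge1$ bounds the weights, with $W=1$ for GLMs, and $C$ depends only on the depth. Constants in lower bounds may depend on the link and on $\rho$, and $\tilde\Omega$ also hides powers of $\ln n$.

## IV. Private Non-convex GLMs

**Assumption 1.** The link $\sigma:\mathbb R\to\mathbb R$ is 1-Lipschitz and $|\sigma(0)|\le1$.

We do not require monotonicity. Let $\mathcal F_\sigma=\{x\mapsto\sigma(\langle w,x\rangle):\|w\|_2\le1\}$. In lower bounds we fix $\rho\in(0,1)$ such that $\sigma$ is non-constant on $[-\rho,\rho]$. In this section we assume $d\ge\sqrt n+N^{2/3}$ and put
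$$m=\min\{d,\,MN\}.$$
The expression $m\,\omega(m^{-1/2})$ is read as $0$ when $m=0$.

### A. Well-specified Model

The dimension-free rate of [2] cannot be improved for any non-constant link. For linear regression this is essentially in [3], and the same argument applies.

**Lemma 3.** $\mathcal E(\mathcal F_\sigma,M)\ge\mathcal E(\mathcal F_\sigma,0)=\Omega(n^{-1/2}+N^{-2/3})$.

### B. Misspecified Model

#### 1) Lower Bound

Suppose that on some short grid $\sigma$ is far from every polynomial of logarithmic degree. By duality, some pattern on the grid correlates with $\sigma$ and with no such polynomial. We add a small multiple of this pattern to the labels. The true neuron profits from the correlation. We show that a private learner's output is almost uncorrelated with the pattern, so it cannot.

Set $r=\lceil\log_2n\rceil$, $R=2r^2$, $K=2R^2$ and $s_*=(1-\rho)/(2KN^{1/3})$. Define
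$$\mathrm{err}(t,s)=\min_{\deg P\le r}\ \max_{k\in\mathbb Z,\,|k|\le R}|\sigma(t+sk)-P(t+sk)| .$$

**Lemma 4.** If $|t|\le\rho$, $0<s\le\bar s$ and $m^{-1/2}\le\bar s\le s_*$, then
$$\mathcal E(\mathcal F_\sigma,M)\ge\frac{c\,\mathrm{err}(t,s)}{K^4N\bar s^2}-\frac Cn .$$

A large second difference need not force a large approximation error at the same scale. The next lemma locates a suitable scale. It is a discrete Marchaud inequality (compare [18]) whose constants do not grow exponentially with $r$.

**Lemma 5.** For all $t\in\mathbb R$, $u>0$ and integers $J\ge0$,
$$|\sigma(t+u)-2\sigma(t)+\sigma(t-u)|\le5\sum_{0\le j<J}4^{-j}\,\mathrm{err}(t,2^ju)+5R\,2^{-J}u .$$

**Theorem 1.** Under Assumption 1,
$$\mathcal E(\mathcal F_\sigma,M)=\tilde\Omega\Big(\frac1{\sqrt n}+\frac1{N^{2/3}}+\frac mN\,\omega_\rho\big(m^{-1/2}\big)\Big).$$

#### 2) Upper Bound

A sketch of size $2^I$ describes a neuron with variance about $2^{-I}$. Under misspecification its bias also enters the risk, and does so linearly. Enlarging the sketch would reduce the bias, but at too high a privacy cost. We instead append corrections that remove bias without reducing variance. These are second differences of $\sigma$, so they are small and therefore cheap to select privately.

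A *code of length $b$* for $\mathcal F$ has two parts. The first is a random *codebook* of at most $2^b$ functions, whose law does not depend on the target. The second is, for each $f\in\mathcal F$, a random element $Z$ of that codebook. A fixed function of independent codes is again a code, and lengths add. Write $\|\cdot\|_q$ for the $L_q$ norm over this randomness, and let
$$\mu_j=\omega(2^{-j/2})+2^{-j}.$$

**Definition 4.** A class $\mathcal F$ is *$\kappa$-expandable* if it has codes $Z_0,Z_1,\dots$ of lengths at most $(j+2)^\kappa2^j$ such that, for all $f\in\mathcal F$, $x$ and $q\ge2$,
$$\|Z_j(x)\|_q\le(Wq(j+2))^\kappa\mu_j,\qquad\sum_{j\ge0}\mathbb EZ_j(x)=f(x).$$

Given such codes, define
$$U_0=Z_0,\qquad U_i=\tfrac12(U_{i-1}+U'_{i-1})+Z_i .\tag{2}$$
Here $U'_{i-1}$ is a copy of $U_{i-1}$, and the three codes on the right are independent.

**Lemma 6.** The class $\{\langle w,\cdot\rangle:\|w\|_2\le W\}$ is 1-expandable. If $\mathcal F$ is $\kappa$-expandable with $\kappa\geq 1$, then $\{\sigma\circ f:f\in\mathcal F\}$ is $O(\kappa)$-expandable.

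> **Algorithm 1: Multiscale selection with bias correction**
>
> **Input:** dataset $D$, privacy parameter $\epsilon$, parameter $m$, an expandable class.
>
> 1. Set $I=\lceil\frac23\log_2N\rceil$, and let $J\ge I$ be the least integer with $2^J\ge m$.
> 2. Draw the codebooks $\mathcal G_0,\dots,\mathcal G_J$ of $V_0=U_0$, of $V_j=U_j-U_{j-1}$ for $1\le j\le I$, and of $V_j=Z_j$ for $I<j\le J$.
> 3. Take $\lambda=(W\ln n)^{C}$ with $C$ large. Set $a_j=\lambda2^{-j/2}$ for $j\le I$ and $a_j=\lambda\mu_j$ for $j>I$. Clip every function in $\mathcal G_j$ to $[-a_j,a_j]$.
> 4. Set $A_j=\sum_{i\ge j}a_i$, $\Lambda=2(3+A_0)$ and $\beta_j=N/(4(J+1)\Lambda A_j)$.
> 5. For $j=0,\dots,J$, sample $g_j\in\mathcal G_j$ with probability proportional to $e^{-\beta_j\Phi_j(g_j)}$. Here $\Phi_j(g_j)$ is the minimum of $\hat L(g_0+\dots+g_J)$ over $g_{j+1}\in\mathcal G_{j+1},\dots,g_J\in\mathcal G_J$.
>
> **Return** $g_0+\dots+g_J$.

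**Lemma 7.** Algorithm 1 is $\epsilon$-DP. For an $O(1)$-expandable class, an $M$-misspecified distribution and input parameter $m=MN$, its expected excess risk is $\tilde O\big(n^{-1/2}+N^{-2/3}+M\omega((MN)^{-1/2})\big)$.

**Theorem 2.** Under Assumption 1, there is an $\epsilon$-DP learner whose expected excess risk over $\mathcal F_\sigma$, on every $M$-misspecified distribution, is
$$\tilde O\Big(\frac1{\sqrt n}+\frac1{N^{2/3}}+\frac mN\,\omega\big(m^{-1/2}\big)\Big).$$

**Corollary 1.** Suppose also that $\sigma$ has a Lipschitz derivative on $\{\rho'\le|t|\le1\}$ for some $\rho'<\rho$. Then
$$\mathcal E(\mathcal F_\sigma,M)=\tilde\Theta\Big(\frac1{\sqrt n}+\frac1{N^{2/3}}+\frac mN\,\omega_\rho\big(m^{-1/2}\big)\Big).$$

**Remark 1.** For $1\le p\le2$, consider the monotone link
$$\sigma_p(t)=\tfrac12\big(t+H_p(t)\big),\qquad H_p(t)=\int_0^{|t|}\min\{v,1\}^{p-1}dv .$$
It is ReLU at $p=1$ and a Huber-smoothed ReLU at $p=2$. Its modulus is $\Theta(h^p)$ for $h\le1$, so
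$$\mathcal E(\mathcal F_{\sigma_p},M)=\tilde\Theta\big(n^{-1/2}+N^{-2/3}+m^{1-p/2}/N\big).$$
In the agnostic case with $d\ge N$, the privacy term is $N^{-\min\{p/2,\,2/3\}}$. For $1<p<4/3$, this term is flat in $d$ from $N^{2/3}$ to $N^{2/(6-3p)}$, and then grows until $d=N$. As in [2], these terms matter when $\epsilon$ is small. For constant $\epsilon$ the rate is $\tilde\Theta(n^{-1/2})$.

**Remark 2.** With a 1-Lipschitz link, the perturbed model in Theorem 7 of [2] is $M$-misspecified. The dimension-free bound there, measured against the Bayes predictor, is $\tilde O(n^{-1/2}+N^{-1/2}+M+M^2)$. By (1), our third term is at most $2\sqrt{M/N}\le2(M^2+N^{-2/3})$. Theorem 2 therefore gives $\tilde O(n^{-1/2}+N^{-2/3}+M^2)$ against that benchmark.

#### 3) Single-neuron Outputs

The GLM algorithms of [2] return $\sigma(\langle\hat w,\cdot\rangle)$, with no bound on $\|\hat w\|_2$. This freedom is not enough under misspecification.

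**Theorem 3.** Let $1<p<2$ and $d\ge N$. Consider any $(\epsilon,\delta)$-DP learner that outputs $\sigma_p(\langle\hat w,\cdot\rangle)$ with $\hat w\in\mathbb R^d$. On some distribution, its expected excess risk over $\mathcal F_{\sigma_p}$ is $\Omega(N^{-p/(p+1)})$.

For these $p$ we have $p/(p+1)<\min\{p/2,2/3\}$. At $p=4/3$ the two exponents are $4/7$ and $2/3$.

## V. Extension to Multi-layer Neural Networks

Let $\sigma^{(1)},\dots,\sigma^{(L)}$ satisfy Assumption 1, and let $\omega$ now be the maximum of their moduli. It still satisfies (1). Define
$$\mathcal N_1=\{\sigma^{(1)}(\langle w,\cdot\rangle):\|w\|_2\le W\},\qquad\mathcal N_l=\Big\{\sigma^{(l)}\Big(\sum_tb_tf_t\Big):f_t\in\mathcal N_{l-1},\ \|b\|_1\le W\Big\}.$$
The sums may have any finite number of terms.

**Theorem 4.** For every fixed $L$ and every $d$, Algorithm 1 with $m=MN$ is $\epsilon$-DP. On $M$-misspecified distributions, its expected excess risk over $\mathcal N_L$ is
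$$\tilde O\Big(\frac1{\sqrt n}+\frac1{N^{2/3}}+M\,\omega\big((MN)^{-1/2}\big)\Big).$$
For fixed $W$ and $d\ge\sqrt n+4N$, this is optimal up to logarithms in each of the following cases:

- all activations equal $\sigma_p$;
- $L=2$, the output is linear, and $\sigma^{(1)}$ is non-constant on $[-1,1]$ with a Lipschitz derivative outside a compact subset of $(-1,1)$.

**Remark 3.** The two-layer networks of [2] have $k$ hidden units and $W=\sqrt k$. Theorem 4 reaches error $\alpha$ with $\mathrm{poly}(k/\alpha)/\epsilon$ samples, up to logarithms, even in the agnostic case. The exponential sample size in Theorem 9 of [2] is therefore not statistically necessary.

## VI. Conclusion

We determined how much misspecification costs a private learner of a non-convex GLM. The cost is given by the second modulus of smoothness of the link, and the same quantity bounds the cost for networks of fixed depth. We did not optimize logarithmic factors. Our bounds need not match for links that are roughest at the endpoints $\pm1$, and we do not determine when the optimal rate is attainable in polynomial time.

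## Appendix A. Omitted Proofs in Section IV

In the lower bounds, labels take the values $\pm3$ and are specified by their conditional mean. Changing that mean by $v$ changes the conditional law by $|v|/6$ in total variation. Unused coordinates are zero.

**Proof of Lemma 3.** Let $\ell=\lfloor\max\{\sqrt n,N^{2/3}\}\rfloor$ and $s=c/\sqrt\ell$, with $c\le1-\rho$ small. Take a subinterval of $[-\rho,\rho]$ whose endpoints have different values under $\sigma$. Cut it into equal pieces of half-length $s'\in[s/2,s]$. The midpoint $t$ of some piece satisfies $|\sigma(t+s')-\sigma(t-s')|=\Omega(s)$.

For $z\in\{\pm1\}^\ell$ and uniform $i\in[\ell]$, set
$$x=(\sqrt\rho,\sqrt{1-\rho}\,e_i),\qquad w_z=\big(t/\sqrt\rho,\ s'z/\sqrt{1-\rho}\big),\qquad\mathbb E[y|x]=\sigma(t+s'z_i).$$
Both vectors have norm at most 1, and the model is well-specified. The label probabilities lie in $[1/6,5/6]$. So flipping one bit of $z$ changes the law of a record by at most $s/\ell$ in total variation and $s^2/\ell$ in KL divergence.

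For small $c$, the two output laws are within total variation $1/4$. This follows from Lemma 1 if $N^{2/3}\ge\sqrt n$, and from Pinsker's inequality otherwise. For uniform $z$, any guess of $z_i$ therefore errs with probability at least $3/8$. Apply this to the guess that rounds the prediction at the $i$th point to the nearer of $\sigma(t\pm s')$. The expected excess risk is $\Omega(s^2)=\Omega(1/\ell)$. ∎

**Proof of Lemma 4.**

*Step 1: the pattern.* By linear programming duality, there is $\psi:\{-R,\dots,R\}\to\mathbb R$, orthogonal to all polynomials of degree at most $r$, with
$$\sum_k|\psi(k)|\le1,\qquad\sum_k\psi(k)\sigma(t+sk)=\mathrm{err}(t,s).$$
Let $\pi$ be the law of the integer $k=\frac12\sum_j\zeta_j$ for uniform $\zeta\in\{\pm1\}^K$. Since $K=2R^2$, we have $\pi(k)\ge\pi(R)=\Omega(1/R)$ for $|k|\le R$. Put $\phi(k)=\pi(R)\psi(k)/\pi(k)$ for these $k$, and $\phi(k)=0$ otherwise. Then
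$$|\phi|\le1,\qquad\mathbb E_\pi[\phi(k)\sigma(t+sk)]=\pi(R)\,\mathrm{err}(t,s).\tag{3}$$
View $\phi$ as a function of $\zeta$, with Fourier coefficients $\hat\phi(T)$. The conditional mean $\mathbb E[\prod_{j\in T}\zeta_j\mid k]$ is a Krawtchouk polynomial of degree $|T|$ in $k$. Hence $\hat\phi(T)=0$ for $|T|\le r$. Also $|\hat\phi(T)|\le1$ for every $T$.

*Step 2: the distributions.* Let
$$\ell=\big\lfloor(1-\rho)^2/(K\bar s)^2\big\rfloor,\qquad\eta=\ell/(3KN).$$
The bounds on $\bar s$ give $\ell\ge4$ and $K^2\ell\le m$. Thus $1+K\ell\le d$, $K\ell\le N$ and $\eta\le\min\{1,M\}$. They also give
$$\eta\ge\frac{(1-\rho)^2}{6K^3N\bar s^2}\ge\bar s\ge s.\tag{4}$$
Draw $i\in[\ell]^K$ and $\xi\in\{\pm1\}^K$ uniformly. For $z\in\{\pm1\}^{K\times\ell}$, set
$$x=\Big(\sqrt\rho,\ \sqrt{\tfrac{1-\rho}K}\,(\xi_1e_{i_1},\dots,\xi_Ke_{i_K})\Big),\qquad w_z=\Big(\tfrac t{\sqrt\rho},\ \tfrac s2\sqrt{\tfrac K{1-\rho}}\;z\Big).$$
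Then $\|x\|_2=1$ and $\|w_z\|_2\le1$. Moreover $\langle w_z,x\rangle=t+sk$, where $k=\frac12\sum_j\xi_jz_{j,i_j}$ has law $\pi$. Write $f_z(x)=\sigma(t+sk)$ and $\phi_z(x)=\phi(k)$. Let $\mathcal P_z$ have regression function $f_z+\eta\phi_z$. This function takes values in $[-3,3]$, and $\mathcal P_z$ is $M$-misspecified.

Let $g$ be the learner's output. We clip it to $[-3,3]$, which cannot increase its risk. Put $Q_g(z)=\langle\phi_z,g\rangle$. By (3),
$$L_{\mathcal P_z}(g)-L_{\mathcal P_z}(f_z)=\|g-f_z\|^2-2\eta\langle\phi_z,g-f_z\rangle\ge2\eta\big(\pi(R)\,\mathrm{err}(t,s)-Q_g(z)\big).\tag{5}$$
By (4) and (5), it suffices to prove $\mathbb EQ_g(z)=O(1/n)$ when $z$ is uniform and $g$ is learned from $\mathcal P_z^n$.

*Step 3: a fixed predictor.* Fix $g$, and let $\hat g_i(T)$ be its Fourier coefficients in $\xi$ for given $i$. Then
$$Q_g(z)=\sum_{|T|>r}\hat\phi(T)\,\ell^{-|T|}\sum_{\iota\in[\ell]^T}\mathbb E\big[\hat g_i(T)\mid i_T=\iota\big]\prod_{j\in T}z_{j,\iota_j}.$$
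The monomials in this sum are distinct. For uniform $z$ and $q\ge2$, hypercontractivity [21] states that $(\mathbb E|Q|^q)^{2/q}\le\sum_S(q-1)^{|S|}\hat Q(S)^2$. Take $q=1+\ell/4$. By Jensen's inequality and Parseval's identity,
$$\big(\mathbb E_z|Q_g(z)|^q\big)^{2/q}\le\sum_{|T|>r}4^{-|T|}\,\mathbb E_i\,\hat g_i(T)^2\le9\cdot4^{-r}\le9/n^2.\tag{6}$$

*Step 4: a private predictor.* Flipping one bit of $z$ affects a $1/\ell$ fraction of the inputs. On those inputs it changes the conditional mean by at most $s+2\eta\le3\eta$. The total variation distance is therefore at most $\eta/(2\ell)=1/(6KN)$. By Lemma 1, the map $z\mapsto g$ is $(\epsilon',\delta')$-DP with respect to bit flips, where $\epsilon'=1/K$ and $\delta'=2\delta/(K\epsilon)$.

Order the bits of $z$. Let $\nu_b$ be the law of $g$ given the first $b$ bits, and let $p_b$ be its density with respect to $\nu_0$. Averaging over the remaining bits gives $\nu_b(S)\le e^{\epsilon'}\nu_{b-1}(S)+\delta'$ for every $S$. For $S_b=\{p_b>e^{2\epsilon'}p_{b-1}\}$ this yields
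$$\nu_b(S_b)\le e^{-\epsilon'}\nu_b(S_b)+\delta',\qquad\text{so}\qquad\nu_b(S_b)\le2K\delta'=4\delta/\epsilon .$$
Let $B$ be the event that $g\in S_b$ for some $b$. Then $\Pr[B]\le4K\ell\delta/\epsilon\le4n\delta\le4/n$.

Outside $B$ we have $p_{K\ell}\le e^{2\ell}$. Now $p_{K\ell}$ is the density of the joint law of $(z,g)$ with respect to the product of its marginals. Using $|Q_g|\le3$ and (6),
$$\mathbb E|Q_g(z)|\le\frac{12}n+\Big(\mathbb E\big[|Q_g(z)|^q\mathbf 1_{B^c}\big]\Big)^{1/q}\le\frac{12}n+e^{2\ell/q}\,\frac3n\le\frac{12+3e^8}n.\qquad∎$$

**Proof of Lemma 5.** Let $G_j=\{t+2^juk:k\in\mathbb Z,\ |k|\le R\}$. For $j<J$, let $P_j$ be a best approximant on $G_j$, with error $E_j=\mathrm{err}(t,2^ju)$. Let $P_J$ be the constant $\sigma(t)$. Its error on $G_J$ is at most $E_J:=R2^Ju$. Write $\Delta F=F(t+u)-2F(t)+F(t-u)$. Then $|\Delta(\sigma-P_0)|\le4E_0$ and $\Delta P_J=0$.

Fix $j<J$ and put $P=P_j-P_{j+1}$. We have $|P|\le E_j+E_{j+1}$ on $G_j\cap G_{j+1}$. The convex hull of $G_j$ has half-length $R2^ju$, and each of its points is within $2^ju$ of $G_j\cap G_{j+1}$. Let $S$ be the maximum of $|P|$ on this hull.

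Markov's inequality for polynomials gives $|P'|\le r^2S/(R2^ju)=S/(2\cdot2^ju)$ on the hull. Hence $S\le E_j+E_{j+1}+S/2$. A second application gives $|P''|\le S/(4\cdot4^ju^2)$. Therefore
$$|\Delta P|\le u^2\max|P''|\le\tfrac124^{-j}(E_j+E_{j+1}).$$
Summing over $j$ gives $|\Delta\sigma|\le5\sum_{j\le J}4^{-j}E_j$. ∎

**Proof of Theorem 1.** Write $\mathcal E=\mathcal E(\mathcal F_\sigma,M)$. Lemma 3 gives the first two terms, so assume that the third is nonzero. Let $h=m^{-1/2}$, and let $|t|\le\rho$ and $0<u\le h$ attain $\omega_\rho(h)$. Let $J\ge0$ be least with $2^Jh>s_*$. Since $m\le4n$, we have $J=O(\ln n)$.

For $j<J$, Lemma 4 with $s=2^ju$ and $\bar s=2^jh$ gives
$$\frac mN\,4^{-j}\,\mathrm{err}(t,2^ju)\le CK^4\Big(\mathcal E+\frac1n\Big).$$
Also $\frac mN2^{-J}u\le1/(N2^Jh)\le1/(Ns_*)=O(KN^{-2/3})$. Multiplying Lemma 5 by $m/N$, we get
$$\frac mN\,\omega_\rho(h)\le CJK^4\Big(\mathcal E+\frac1n\Big)+CRKN^{-2/3}.$$
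By Lemma 3, the right side is $O((J+1)K^4\mathcal E)$, and $K=O(\ln^4n)$. ∎

**Proof of Lemma 6.** For linear functions, draw $\xi\sim\mathcal N(0,\mathbb I_d)$ and use the codebook $\{\pm W\sqrt{\pi/2}\,\langle\xi,\cdot\rangle\}$. Choose the sign of $Z_0$ with conditional mean $\mathrm{sign}(\langle\xi,w\rangle)\|w\|_2/W$. Then $\mathbb EZ_0(x)=\langle w,x\rangle$ and $\|Z_0(x)\|_q\le2Wq$. Set $Z_j=0$ for $j\ge1$.

Now let $\mathcal F$ be $\kappa$-expandable. We suppress $x$, and write $\Pi_i$ for any factor of the form $(Wq(i+2))^{O(\kappa)}$. The sequence $\mu_j$ is non-increasing. By (1),
$$2^{-j}\le\mu_j\le3\cdot2^{-j/2},\qquad2^j\mu_j\le4\cdot2^i\mu_i\quad(j\le i).\tag{7}$$
Unrolling (2) shows that $U_i$ is the sum, over $j\le i$, of an average of $2^{i-j}$ independent copies of $Z_j$. So its length is at most $(i+2)^{\kappa+1}2^i$.

By the Marcinkiewicz–Zygmund inequality, an average of $b$ independent copies of $Z$ deviates from its mean by at most $C\sqrt{q/b}\,\|Z\|_q$ in $L_q$. Together with (7), this gives the first of the bounds
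$$\|U_i-\mathbb EU_i\|_q\le\Pi_i2^{-i/2},\qquad|\mathbb EU_i-f|\le\sum_{j>i}\|Z_j\|_q\le\Pi_i\mu_i .\tag{8}$$
For the second, use $\mu_j\le\mu_i$ when $i<j\le2i$. The terms with $j>2i$ sum to at most $\Pi_i2^{-i}\le\Pi_i\mu_i$.

Define new codes
$$Y_0=\sigma(U_0),\qquad Y_i=\sigma(U_i)-\tfrac12\big(\sigma(U_{i-1})+\sigma(U'_{i-1})\big).$$
They obey the same length bound as $U_i$, and $|Y_0|\le1+|Z_0|$. For $i\ge1$, put $S=\frac12|U_{i-1}-U'_{i-1}|$. The Lipschitz property and (1) give
$$|Y_i|\le|Z_i|+\tfrac12\omega(S)\le|Z_i|+(1+2^{i/2}S)^2\mu_i .$$
Applying (8) with exponent $2q$ yields $\|Y_i\|_q\le\Pi_i\mu_i$. Finally, $\sum_{j\le i}\mathbb EY_j=\mathbb E\sigma(U_i)$. This tends to $\sigma(f)$, because $U_i\to f$ in $L_2$ by (8). ∎

**Proof of Lemma 7.**

*Privacy.* The codebooks are independent of $D$. The squared loss is $\Lambda$-Lipschitz for predictions in $[-A_0,A_0]$. In round $j$, subtract $\hat L(g_0+\dots+g_{j-1})$ from $\Phi_j$, which leaves the sampling probabilities unchanged. For any choice of $g_j,\dots,g_J$, one record contributes at most $\Lambda A_j/n$ in absolute value to this difference. So the shifted score has sensitivity $2\Lambda A_j/n$. By Lemma 2, each round is $\epsilon/(J+1)$-DP, and composition gives $\epsilon$-DP.

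*Selection.* Let $\mathcal H=\mathcal G_0+\dots+\mathcal G_J$ and let $g$ be the output. We have $\min\Phi_0=\min_{\mathcal H}\hat L$, $\min\Phi_j=\Phi_{j-1}(g_{j-1})$ and $\Phi_J(g_J)=\hat L(g)$. Also $\ln|\mathcal G_j|=\tilde O(2^j)$, $A_j=\tilde O(a_j)$ and $\Lambda=\tilde O(1)$. Lemma 2 and (7) give
$$\mathbb E\Big[\hat L(g)-\min_{\mathcal H}\hat L\Big]=\tilde O\Big(\max_j\frac{2^ja_j}N\Big)=\tilde O\Big(\frac{2^{I/2}}N+\frac mN\mu_J\Big).\tag{9}$$
Here we used that $2^J\le2m$ whenever $J>I$.

*Generalization.* Condition on the codebooks. Symmetrization, contraction and Massart's finite class lemma give
$$\mathbb E\sup_{\mathcal H}(L_{\mathcal P}-\hat L)\le2\Lambda\sum_ja_j\sqrt{2\ln|\mathcal G_j|/n}=\tilde O(n^{-1/2}),\tag{10}$$
since $a_j\le3\lambda2^{-j/2}$.

*Approximation.* Fix $f\in\mathcal F$ and encode it independently of $D$. Let $\tilde f\in\mathcal H$ be the sum of the clipped $V_j$.

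For $1\le j\le I$ we have $V_j=\frac12(U'_{j-1}-U_{j-1})+Z_j$. Take $q=\lceil2\ln n\rceil$. By (8) and Definition 4, $a_j\ge e\|V_j(x)\|_q$ for all $j$ once $\lambda$ is large enough. The mean squared clipping error is then at most $\mathbb E|V_j(x)|^q/a_j^{q-2}\le a_j^2/n^2$.

The unclipped sum is $U_I+\sum_{I<j\le J}Z_j$, and its mean is $\mathbb EU_J$. So (8) gives, for every $x$,
$$\mathbb E(\tilde f(x)-f(x))^2=\tilde O(2^{-I}),\qquad|\mathbb E\tilde f(x)-f(x)|=\tilde O(\mu_J+1/n).$$
Consequently
$$\mathbb EL_{\mathcal P}(\tilde f)-L_{\mathcal P}(f)=\mathbb E\|\tilde f-f\|^2+2\langle f-f^*,\mathbb E\tilde f-f\rangle\le\tilde O\Big(2^{-I}+\|f-f^*\|\big(\mu_J+\tfrac1n\big)\Big).\tag{11}$$

Since $\tilde f$ is independent of $D$, we have $\mathbb E\min_{\mathcal H}\hat L\le\mathbb EL_{\mathcal P}(\tilde f)$. Add (9), (10) and (11). Let $L_{\mathcal P}(f)$ tend to its infimum, so that $\|f-f^*\|$ tends to a limit of at most $M=m/N$. The claim follows from $2^I=\Theta(N^{2/3})$ and $m\mu_J\le m\,\omega(m^{-1/2})+1$. ∎

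**Proof of Theorem 2.** By Lemma 6, $\mathcal F_\sigma$ is $O(1)$-expandable. If $MN\le d$, apply Lemma 7.

Otherwise $m=d\ge N^{2/3}$, so $d\le2^J\le2d$. Restrict $w$ to a $1/n$-net of the unit ball of size at most $(3n)^d$. This raises the optimal risk by $O(1/n)$. Add one last level to Algorithm 1, splitting the budget over $J+2$ rounds. Its codebook consists of the deterministic residuals $f-\mathbb EU_J$, one for each $f$ in the net, and its amplitude is $\lambda\mu_J$. By (8), these residuals need no clipping.

The new codebook has logarithmic size $\tilde O(2^J)$, so the privacy argument, (9) and (10) still hold. The unclipped encoding is now exactly unbiased, so $\mu_J$ disappears from (11). The total is $\tilde O(n^{-1/2}+N^{-2/3}+m\mu_J/N)$, as required. ∎

**Proof of Corollary 1.** The class $\mathcal F_\sigma$ depends only on $\sigma$ restricted to $[-1,1]$. So we may apply Theorem 2 to the link continued along its tangents outside this interval. The modulus of the continued link is at most $\omega_\rho(h)+O(h^2)$. For $h\le\min\{\rho-\rho',1-\rho\}$, this follows from the Lipschitz derivative. For larger $h$, it follows from (1). At $h=m^{-1/2}$, the extra term contributes $O(1/N)$. Theorem 1 gives the matching lower bound. ∎

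**Proof of Theorem 3.** Let $\ell=\lfloor N^{2/(p+1)}\rfloor$, $s=c/\sqrt\ell$ and $\eta=s^{p-1}/(2p)$, with $c=c(p)\le1$ small. For $z\in\{\pm1\}^\ell$, take $x=\xi e_i$ with $\xi\in\{\pm1\}$ and $i\in[\ell]$ uniform. Let $\mathbb E[y|x]=-\frac12+\eta\xi z_i$. Splitting $\sigma_p$ into its even and odd parts gives
$$L_{\mathcal P}\big(\sigma_p(\langle w,\cdot\rangle)\big)=L_{\mathcal P}(0)-\frac1\ell\sum_{i}\Gamma(z_iw_i),\qquad\Gamma(v)=\eta v-\frac{H_p(v)}2-\frac{H_p(v)^2+v^2}4 .$$
The ratio $H_p(v)/v$ increases on $v>0$ and equals $2\eta$ at $v=s$. So $\Gamma\le0$ outside $(0,s)$. On $[0,1]$ we have $\Gamma(v)\ge\eta v-v^p$. Evaluating at $v=(4p)^{-1/(p-1)}s$ shows that $\Gamma^*=\max\Gamma=\Omega(s^p)$. The maximum is attained at some $v^*\in(0,s)$, and the comparator $w=v^*z$ has norm at most 1.

Flipping one bit of $z$ changes the distribution by at most $\eta/\ell\le3c^{p-1}/N$ in total variation. For small $c$ and uniform $z$, Lemma 1 gives $\Pr[z_i\hat w_i\le0]\ge3/8$ for each $i$. On that event $\Gamma(z_i\hat w_i)\le0$, and it never exceeds $\Gamma^*$. The expected excess risk is therefore at least $\frac38\Gamma^*=\Omega(N^{-p/(p+1)})$. ∎

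## Appendix B. Omitted Proofs in Section V

**Proof of Theorem 4.** Let $\mathcal F$ be $\kappa$-expandable, and consider $\sum_tb_tf_t$ with $f_t\in\mathcal F$ and $\|b\|_1\le W$. At level $j$, pick $t$ with probability $|b_t|/W$ and output $W\,\mathrm{sign}(b_t)$ times the code $Z_j$ of $f_t$. With the remaining probability, output zero. If $\mathcal G$ was the codebook of $Z_j$, the new codebook is $W\mathcal G\cup(-W\mathcal G)\cup\{0\}$.

The length grows by at most 2, the moments grow by a factor of at most $W$, and the means sum to $\sum_tb_tf_t$. So the class of these combinations is $O(\kappa)$-expandable. The proof of Lemma 6 uses only that $\omega$ is non-decreasing, satisfies (1), and bounds the modulus of the activation. Alternating the two constructions shows that $\mathcal N_L$ is $2^{O(L)}$-expandable. Lemma 7 gives the upper bound.

For optimality, note that $\mathcal N_L$ contains $\mathcal F_\sigma$ for $\sigma=\sigma^{(L)}\circ\dots\circ\sigma^{(1)}$. Enlarging a class cannot decrease $\mathcal E(\cdot,M)$. So Theorem 1 applies in both listed cases, with $m=MN$.

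If all activations equal $\sigma_p$, then $\sigma_p(v)\ge v/2$ gives $\sigma\ge2^{1-L}\sigma_p$, while $\sigma(0)=0$. The second difference of $\sigma$ at $0$ with step $h\le1$ is therefore at least $2^{1-L}h^p/p$, which matches $\omega(h)$ up to a constant. When $MN<1$, the third term is $O(1/N)$ and there is nothing to match.

In the two-layer case $\sigma=\sigma^{(1)}$. For $\rho$ close enough to 1 we have $\omega(h)\le\omega_\rho(h)+O(h^2)$, as in the proof of Corollary 1. ∎
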